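\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[round]{natbib}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[hidelinks]{hyperref}

\newcommand{\epslo}{\varepsilon_{\mathrm{lo}}}
\newcommand{\epsup}{\varepsilon_{\mathrm{up}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Rbar}{\overline{\mathcal R}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\stp}{\mathsf{stop}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{How Many Options Are Enough? Blind Commitment\\and a Sharp Threshold in Option-Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Option-critic performs better with more options, and recent experiments attribute this to redundancy: each option locks onto wrong actions, but in different states. We determine exactly what that redundancy is worth. First, in every MDP where each step has a cost, low-temperature tabular option-critic commits each option, in each state, to an independent and uniformly random action. This law has no free parameter. It predicts joint failure rates of $59.2$, $36.5$, $15.6$ and $3.9$ percent in FourRooms, where the published measurements are $59.0$, $36.5$, $15.5$ and $3.9$. Second, with $K$ options, $A$ actions and horizon $H$, the worst-case normalised loss of the algorithm is
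\[
\Phi=1-\bigl(1-(1-1/A)^K\bigr)^H .
\]
A suitable tuning reaches $\Phi+\delta$ in polynomially many episodes on every finite-horizon MDP of this kind. For every tuning there is an MDP on which the loss stays above $\Phi-\delta$ for a tower of exponentials of height $\Omega(\delta H)$. Learning time therefore drops from non-elementary to polynomial at $K=\ln H/\ln\frac{A}{A-1}$, within a window whose width does not depend on $H$. Third, at equal step sizes, extra options can be exponentially faster than one option with any rate of lower-level exploration.
\end{abstract}

\section{Introduction}

Option-critic \citep{bacon2017option} trains a set of options \citep{sutton1999between} from the task return alone, and asks the designer only for their number $K$. \citet{liu2026options} studied why raising $K$ helps. In FourRooms with a cost on every step, they found a typical option stuck on a wrong action in about three fifths of the states, a failure they call \emph{policy necrosis}. That fraction does not change with $K$. The fraction of states in which all options are stuck falls quickly, and performance tracks it.

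Their account of necrosis and coverage is empirical, and it leaves three questions open. What determines the action an option commits to, and how dependent are different options? Can redundancy make the algorithm efficient beyond one grid, and how many options does that take? Is redundancy only a substitute for exploration inside the options? We answer these questions for the tabular algorithm with per-step costs, keeping its sampled updates, its learned critics, its learned terminations and its $\varepsilon$-greedy router.

\textbf{The options are independent random draws.} The outcome of a transition cancels from the advantage that the actor receives for that transition. Each option therefore commits, in each state, to the second distinct action it happens to try, whatever that action does (Theorem~\ref{thm:blind}). For a time exponential in the inverse temperature, the algorithm is intra-option Q-learning over $K$ uniformly random deterministic policies. This predicts the measured necrosis rates. It also shows that the apparent correlation between options in those measurements comes from averaging over unlike states.

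\textbf{The number of options has a sharp threshold.} With a suitable tuning, the average cost after polynomially many episodes is the optimal value of the MDP restricted to $K$ random actions per state (Theorem~\ref{thm:curve}). The restriction loses at most the fraction $\Phi$ displayed in the abstract. Theorem~\ref{thm:tower} matches this quantity for every tuning, even if training runs for a tower of exponentials. So about $A\ln H$ options make the unmodified algorithm efficient, with no assumption on state coverage, and slightly fewer than the threshold leave it almost as bad as possible.

\textbf{Exploration does not replace options.} In FourRooms, mixing random actions into one option recovers the benefit of many. Theorem~\ref{thm:explore} gives MDPs that many options solve in polynomial time, and on which one option with the same step sizes needs exponential time at every exploration rate.

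All three results also hold when options terminate at every step, so none of the gain comes from temporal extension. The actors supply a fixed random set of actions, and the router learns which of them to use.

\section{Setup}
\label{sec:setup}

\paragraph{Option-critic.}
We study the tabular algorithm in the form used by \citet{liu2026options}, with rewards negated so that the critics store costs. Option $o\in\{1,\dots,K\}$ has policy $\pi_o(\cdot|s)=\operatorname{softmax}\theta_o(s,\cdot)$ and termination probability $\beta_o(s)=1/(1+e^{-\vartheta_o(s)})$. The critics are $Q_\Omega(s,o)$ and $Q_U(s,o,a)$. All tables start at zero, as in \citet{bacon2017option}. Put
\[
V(s)=\min_oQ_\Omega(s,o),\qquad U(s,o)=(1-\beta_o(s))\,Q_\Omega(s,o)+\beta_o(s)\,V(s),
\]
with $U=0$ at the terminal state. In state $s$ under option $o$, the agent draws $a\sim\pi_o(\cdot|s)$, pays a cost $c$ and reaches $s'$. It forms the target $y=c+\gamma U(s',o)$ and the advantage $D=Q_\Omega(s,o)-Q_U(s,o,a)$, and updates
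\begin{gather}
Q_\Omega(s,o)\leftarrow(1-\lambda)Q_\Omega(s,o)+\lambda y,\qquad
Q_U(s,o,a)\leftarrow(1-\lambda)Q_U(s,o,a)+\lambda y,\label{eq:critic}\\
\theta_o(s,\cdot)\leftarrow\theta_o(s,\cdot)+\eta D\,\bigl(e_a-\pi_o(\cdot|s)\bigr),\label{eq:actor}\\
\vartheta_o(s')\leftarrow\vartheta_o(s')+\alpha\,\beta_o(s')(1-\beta_o(s'))\bigl(Q_\Omega(s',o)-V(s')\bigr).\label{eq:term}
\end{gather}
Here $e_a$ is the indicator vector of $a$. The option terminates with the probability $\beta_o(s')$ used in the target. On termination, and at the start of an episode, the router picks a uniform option with probability $\epsup$ and otherwise a minimiser of $Q_\Omega$ at the current state. Update~\eqref{eq:term} never lowers $\vartheta$, so $\beta\ge\frac12$ throughout.

A \emph{tuning} is a choice of $\eta>0$, $\lambda\in(0,1)$, $\epsup\in[0,1]$ and $\alpha\in(0,\infty]$, where $\alpha=\infty$ stands for $\beta\equiv1$. The step $\eta$ is the actor's learning rate divided by its temperature. Reading the advantage after~\eqref{eq:critic} gives $(1-\lambda)D$, so the order of the two updates only rescales $\eta$. The settings of \citet{liu2026options} give $\lambda=\frac12$ and, depending on that order, $\eta=250$ or $125$.

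\paragraph{Environments.}
An MDP has $S$ non-terminal states, action sets $\mathcal A(s)$ of size at most $A$, where $A\ge2$, and discount $\gamma\in(0,1]$. It is a \emph{cost MDP} if every transition costs at least $1$. A cost MDP is \emph{layered} with horizon $H$ if its states fall into layers $0,\dots,H-1$, every episode starts at a state $s_0$ in layer $0$, and every transition moves to the next layer or ends the episode. Transitions and costs may be random, costs are bounded, and unreachable states are discarded.

\paragraph{Evaluation.}
In a layered MDP, let $C_k$ be the discounted cost of episode $k$, let $V^\star$ be the optimal expected cost, and let $B$ be the largest discounted cost an episode can have. The \emph{normalised regret} after $N$ episodes is
\[
\Rbar_N=\frac1B\Bigl(\frac1N\sum_{k\le N}\E C_k-V^\star\Bigr)\in[0,1].
\]
No state repeats within an episode, so this is also the normalised loss of a uniformly chosen frozen checkpoint. Throughout we write
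\[
\rho=1-1/A,\qquad \Phi=1-(1-\rho^K)^H,\qquad K^\star=\frac{\ln H}{\ln(1/\rho)},
\]
and $\tow(0)=1$, $\tow(j+1)=e^{\tow(j)}$.

\section{The options are independent random draws}
\label{sec:blind}

\paragraph{A script for each pair.}
Give each pair $(s,o)$ its own sequence $\xi_1,\xi_2,\dots$ of independent uniform actions from $\mathcal A(s)$. Let $G(s,o)$ be the length of the initial run of equal symbols, and let $b(s,o)=\xi_{G(s,o)+1}$. The pair's \emph{script} plays $\xi_1$ on the first $G(s,o)$ visits, which we call the \emph{opening}, and plays $b(s,o)$ on all later visits. In a state with one action, $G=0$ and $b$ is that action. By symmetry $b$ is uniform and independent of $G$. Also $\Pr(G>k)\le2^{-k}$, so $\E G\le2$. The \emph{scripted agent} is option-critic with its actors replaced by these scripts. The scripts use no information about costs or transitions.

\begin{theorem}[Blind commitment]
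\label{thm:blind}
In any cost MDP, for any $K$, any tuning and any $T$, option-critic can be coupled with the scripted agent so that the following holds with probability at least $1-TAe^{-\eta\lambda}$. For the first $T$ steps the two agents have the same states, options, actions, critics and termination functions. During those steps, every pair that has been visited more than $G(s,o)$ times has $b(s,o)$ as its unique most likely action, and $\pi_o(b(s,o)|s)\ge1-Ae^{-\eta\lambda}$.
\end{theorem}

The MDP may have cycles, and episodes may be started and capped in any way. While a pair has tried only one action, its two critics agree, so its policy stays uniform. The second distinct action still has $Q_U=0$ while $Q_\Omega>0$. It receives a positive advantage whatever its own outcome, and later plays of it only reinforce it. Appendix~\ref{app:blind} gives the proof.

\paragraph{The measured necrosis rates.}
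Let $f(s)$ be the fraction of actions at $s$ that are optimal. An option is necrotic at $s$ if its most likely action there is not optimal. By Theorem~\ref{thm:blind}, options past their openings are necrotic independently, each with probability $1-f(s)$. In the experiments of \citet{liu2026options}, $T\le10^6$ and $\eta\lambda\ge62.5$, so the coupling fails with probability below $10^{-20}$. Their grid has $65$ states with two acceptable actions out of four and $38$ states with one. Provided every pair has left its opening by the final checkpoint, the expected fraction of states in which all options are necrotic is
\begin{equation}
\label{eq:fourrooms}
P_K=\frac{65\,(1/2)^K+38\,(3/4)^K}{103}.
\end{equation}
Each reported rate lies within one standard error of this value (Table~\ref{tab:data}).

\begin{table}[t]
\centering
\caption{\textbf{Independent uniform draws reproduce the published measurements.} Reported values are from \citet[Section~6]{liu2026options}: constant-cost FourRooms, no lower-level exploration, $350$ seeds. Predictions use~\eqref{eq:fourrooms}, with the standard error that the same law implies for $350$ seeds. Nothing is fitted.}
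\label{tab:data}
\small
\begin{tabular}{llcccc}
\toprule
&&$K=1$&$K=2$&$K=4$&$K=8$\\
\midrule
All options necrotic (\%)&predicted&$59.22\pm0.25$&$36.53\pm0.24$&$15.62\pm0.18$&$3.94\pm0.10$\\
&reported&$59.0$&$36.5$&$15.5$&$3.9$\\
\midrule
Effective count $\kappa$&predicted&&$1.92$&$3.54$&$6.17$\\
&reported&&$1.92$&$3.55$&$6.20$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Why the failures looked correlated.}
Liu and Jing define an effective number of independent options, $\kappa=\ln P_K/\ln P_1$, and read $\kappa<K$ as dependence caused by training the options together. Exact independence gives the same values. The gap is Jensen's inequality: the average of $(1-f(s))^K$ over states exceeds the $K$th power of the average. For their grid, $\kappa/K\to\ln(3/4)/\ln(61/103)\approx0.55$ as $K$ grows.

\paragraph{The sign of the reward matters.}
Under sparse positive rewards, all options can fail in the same place until $K$ is of order $H$.

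\begin{proposition}[Sparse rewards]
\label{prop:sparse}
For each $H\ge2$ there is a deterministic horizon-$H$ MDP with rewards in $\{0,1,2\}$ and one decision state, in which the following holds for any $K$ and any tuning. With probability at least $1-2K/H-Ne^{-\eta\lambda}$, the optimal action is played in fewer than $H$ of the first $N$ episodes.
\end{proposition}

\section{What $K$ options are worth}
\label{sec:worth}

\subsection{What polynomial time achieves}

Draw $K$ uniform actions with replacement in every state, independently, and delete all other actions. Let $J_K$ be the optimal cost of this restricted MDP, averaged over the draws.

\begin{theorem}[The option-count curve]
\label{thm:curve}
In any layered cost MDP, for any $K$, any tuning and any $N$, with $L=\ln(2SKN)$,
\begin{equation}
\label{eq:curve}
\frac1B\Bigl|\frac1N\sum_{k\le N}\E C_k-J_K\Bigr|
\le H\epsup+\frac{2SK}{\lambda N}+H\sqrt{\lambda L}+\Bigl(8+\frac2\alpha\Bigr)\lambda HSL+NHAe^{-\eta\lambda}.
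\end{equation}
Moreover $V^\star\le J_K\le V^\star+B\Phi$. If the optimal values satisfy $Q^\star(s,a)-V^\star(s)\le\mu$ for all $s,a$, and $\mu\rho^K<1$, then also $J_K\le V^\star/(1-\mu\rho^K)$.
\end{theorem}

Fix $\alpha$ and a target $\delta$. The right side of~\eqref{eq:curve} is at most $\delta$ for $\epsup\le\delta/(5H)$, suitable
\begin{equation}
\label{eq:tuning}
\frac1\lambda=\widetilde O\Bigl(\frac{H^2}{\delta^2}+\frac{HS}{\delta}\Bigr),\qquad
N=\Bigl\lceil\frac{10SK}{\lambda\delta}\Bigr\rceil=\widetilde O\Bigl(\frac{SKH^2}{\delta^3}+\frac{S^2KH}{\delta^2}\Bigr),
\end{equation}
and any $\eta\ge\lambda^{-1}\ln(5NHA/\delta)$. This tuning does not depend on the discount or on the size of the costs, and it gives $\Rbar_N\le\Phi+\delta$.

The bound is two-sided, so it identifies the curve of performance against $K$ on each MDP. It also displays the trade-off in $K$: the loss from missing actions falls geometrically, while the learning term grows linearly. When a mistake costs at most $\mu$, about $A\ln(\mu/\delta)$ options bring $J_K$ within relative error $\delta$ of the optimum, whatever the horizon.

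\subsection{More time does not help}

Necrotic policies keep a small probability of trying other actions, so longer training might be expected to beat $\Phi$. In the worst case it does not.

\begin{theorem}[Matching lower bound]
\label{thm:tower}
Let $A\ge2$, $K\ge1$, $n\ge1$ and $H>2n$. Fix any tuning, put $R=\max\{1,1/(\eta\lambda)\}$, and let $\gamma$ satisfy $\gamma^n\le\lambda/(10AKH^2)$. There is a deterministic layered cost MDP with $H$ states, discount $\gamma$ and costs at most $RH^2\gamma^{-H}$, on which
\[
\Rbar_N\;\ge\;\Phi-\frac{2n+5}{H}-\frac{2K}{N}\qquad\text{for every }N\le\tow(n).
\]
\end{theorem}

If $n$ is a fixed fraction of $H$ and $\gamma$ is as large as allowed, the costs are polynomial in $A,K,H,1/\eta$ and $1/\lambda$. For large $n$ the theorem also covers the published tuning with $\gamma=0.99$.

A necrotic state would by itself hold out for only exponentially many visits. The tower arises because the failure spreads backwards. While one state is necrotic for all options, the $n$ decision states before it learn that going on is worse than stopping. Each then passes on only $O(\ln t)$ of its first $t$ visits, so the necrotic state does not receive the visits it needs to recover.

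\begin{corollary}[Sharp threshold]
\label{cor:threshold}
Let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $K\ge K^\star+A\ln(2/\delta)$, one tuning gives $\Rbar_N\le\delta$ on every layered cost MDP with parameters $S,A,H$, for some $N$ polynomial in $S,K,H$ and $1/\delta$.
\item[(b)] If $K\le K^\star-A\ln\ln(4/\delta)$ and $H\ge20/\delta$, then for every tuning there is a deterministic layered cost MDP with $H$ states on which $\Rbar_N\ge1-\delta$ whenever $8K/\delta\le N\le\tow(\lfloor\delta H/8\rfloor)$.
\end{enumerate}
\end{corollary}

The threshold does not involve the number of states. The options only have to contain an optimal action in the states that one optimal trajectory visits.

\section{Exploration does not replace options}
\label{sec:explore}

The repair proposed by \citet{liu2026options} executes a uniform action with probability $\epslo$ and leaves the updates unchanged. It restores sampling within a state, but it need not bring the agent to that state.

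\begin{theorem}[One exploring option]
\label{thm:explore}
Fix any tuning, and let $H=2n+1\ge3$. There is a deterministic layered cost MDP with $H$ states, whose action count and costs are polynomial in $H,\eta,1/\eta$ and $1/\lambda$, on which one option has
\[
\Rbar_N\ge1-5/H\qquad\text{for every }\epslo\in[0,1]\text{ and every }N\le2^n.
\]
\end{theorem}

For a separation, take $\lambda=H^{-3}$, $\eta=H^4$, $\epsup=H^{-2}$ and $\alpha=\frac14$, so that $A$ is polynomial in $H$. On the same MDP and with the same tuning, Theorem~\ref{thm:curve} shows that $K=\lceil2A\ln H\rceil$ options with $\epslo=0$ reach $\Rbar_N=O(\sqrt{\ln H/H})$ at $N=KH^5$. The difference lies in the backup. A single option reports the cost of what it has been doing, so an untried action has no effect on the value seen upstream. With many options the backup is a minimum, and the state remains attractive until all of them have been tried.

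\section{Related work}

\paragraph{Necrosis and redundancy.}
The notion of necrosis, the redundancy hypothesis and the measurements in Table~\ref{tab:data} are due to \citet{liu2026options}, who also describe commitment as close to arbitrary. Their theorems concern termination in optimistic models. In particular they prove linear regret for a hard termination rule paired with a UCB selector. That is consistent with Theorem~\ref{thm:curve}, which treats the sigmoid update and an $\varepsilon$-greedy router.

\paragraph{Guarantees for learning with options.}
\citet{bacon2017option} derive the gradients of option-critic, and the convergence arguments built on them give local optimality \citep{kamat2020diversity}. Finite-time results exist for purpose-built option algorithms \citep{drappo2024option} and for Q-learning with given options \citep{saha2026options}. We know of no earlier polynomial-time guarantee of near-optimality for unmodified option-critic, and no earlier threshold in its number of options.

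\paragraph{Softmax policy gradient.}
Slow escape from near-deterministic policies is analysed by \citet{mei2020escaping}, and commitment caused by baselines by \citet{chung2021beyond}. The closest idea to our upper bound is that of \citet{mei2021stochasticity}, who offset premature commitment in bandits with an ensemble of independent runs. Options share one trajectory and bootstrap from one another, so here independence has to be proved. \citet{li2023softmax} prove a lower bound of $S^{2^{\Omega(1/(1-\gamma))}}$ for exact softmax policy gradient by compounding delays along a chain. Theorem~\ref{thm:tower} also compounds delays, for a different algorithm and with a fixed start state.

\paragraph{Optimism and random action sets.}
Exploration by optimistic initial values goes back at least to \citet{koenig1993complexity} and \citet{evendar2001optimistic}, and the former also use combination locks. Our analysis of the router follows the optimism and telescoping pattern of \citet{jin2018q}, and we claim no novelty for its rate. \citet{boutilier2018stochastic} and \citet{fourati2024stochastic} study action subsets that are redrawn over time. The subsets here are drawn once, by the algorithm's own dynamics.

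\section{Discussion}

With per-step costs and a low temperature, the actors of option-critic sample a random restriction of the MDP. With a slow critic, the router then solves that restriction. This description gives the measured necrosis rates and the dependence of performance on $K$. The lower bound shows that, in the worst case, the initial draw also decides the outcome over any feasible length of training.

\paragraph{Limitations.}
The exact law relies on zero initial tables and on the two critics sharing a target and a step size. It says nothing about neural implementations. Theorem~\ref{thm:curve} needs a layered MDP and is informative only for small $\lambda$, so it does not predict the step counts reported for FourRooms. Both lower bounds choose the MDP after the tuning, and both use discounting together with costs that grow with depth. They do not exclude an agent that is told the largest cost, or in Theorem~\ref{thm:explore} the number of actions, and reduces its step sizes accordingly.

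\paragraph{Future work.}
Proposition~\ref{prop:sparse} shows that sparse rewards need a different law, which remains to be found. On grids with cycles, the drawn actions form a random directed graph, so the option-count curve there should be a question about percolation. Finally, independent draws need about $A\ln H$ options where $A$ distinct actions would suffice. Diversity objectives could be assessed by how much of this logarithmic factor they remove.

\subsection*{Reproducibility statement}
We ran no experiments. The predictions in Table~\ref{tab:data} follow from the law behind~\eqref{eq:fourrooms}, and the other entries are quoted. The appendices prove every result.

\appendix

\section{Blind commitment}
\label{app:blind}

\begin{lemma}[Commitment]
\label{lem:commit}
In a cost MDP, suppose all costs at $s$ are at least $c_s$, and fix an option $o$. The policy $\pi_o(\cdot|s)$ is uniform until the pair plays a second distinct action $b$. From that update on, as long as the pair plays only $b$,
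\[
\theta_o(s,b)-\theta_o(s,a)\ge\eta\lambda c_s\qquad\text{for all }a\ne b.
\]
\end{lemma}

\begin{proof}
The critics stay non-negative, so every target at $s$ is at least $c_s$. While the pair has played only its first action $a_1$, the entries $Q_\Omega(s,o)$ and $Q_U(s,o,a_1)$ have received identical updates. Hence $D=0$ and the logits stay at zero.

When $b$ is first played, $Q_U(s,o,b)=0$ and $Q_\Omega(s,o)\ge\lambda c_s$, so $D\ge\lambda c_s$. A play of $b$ changes $\theta_o(s,b)-\theta_o(s,a)$ by
\[
\eta D\,\bigl(1-\pi_o(b|s)+\pi_o(a|s)\bigr).
\]
At the first play this equals $\eta D$. By~\eqref{eq:critic}, each play of $b$ multiplies $Q_\Omega(s,o)-Q_U(s,o,b)$ by $1-\lambda$, whatever the target. So $D$ stays positive and the later changes are non-negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Let the two agents share the randomness of the environment, the terminations and the router. On the first $G+1$ visits to a pair, let option-critic play the next unread symbol of that pair's sequence. Whether another symbol is needed depends only on those already read, so each symbol is uniform given the past. By Lemma~\ref{lem:commit}, this is the correct law. On later visits, let option-critic sample from its policy with fresh randomness.

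The runs agree until one of these samples differs from $b(s,o)$. Until then, Lemma~\ref{lem:commit} bounds the conditional probability of this event at a step from $s$ by $Ae^{-\eta\lambda c_s}\le Ae^{-\eta\lambda}$, even given all the scripts. A union bound over $T$ steps finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Take $\gamma=1$. At $s_0$, the action $\stp$ ends the episode with reward $1$. The action $\go$ enters a corridor of $H-1$ single-action states, whose last transition pays $2$. All other rewards are $0$. After $j$ passes, only the last $j$ corridor states can have non-zero critics. So the first $H-1$ plays of $\go$ have target $0$, while $\stp$ always has target $-1$ in our cost convention.

Give each option a script at $s_0$ that tosses fair coins until it has produced $\stp$ followed by $\go$, and plays $\stp$ from then on. A script contains two plays of $\go$ on average. By Markov's inequality, the $K$ scripts contain fewer than $H$ in total with probability at least $1-2K/H$.

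Suppose they do. The leading plays of $\go$ and the following plays of $\stp$ have $D=0$, so the policy is uniform while coins are being tossed. The final $\go$ has $D=Q_\Omega\le-\lambda$, which opens a logit gap of at least $\eta\lambda$ in favour of $\stp$. After it, $Q_\Omega-Q_U(\stp)=-\lambda Q_U(\stp)>0$, so later plays of $\stp$ widen the gap. Coupled as above, the agent leaves the scripts with probability at most $Ne^{-\eta\lambda}$.
\end{proof}

\section{The option-count curve}
\label{app:curve}

The first $N$ episodes contain at most $NH$ steps, and $0\le C_k\le B$. By Theorem~\ref{thm:blind} we may therefore analyse the scripted agent, at the price of the last term of~\eqref{eq:curve}.

Multiply costs, targets and values in layer $h$ by $\gamma^h/B$, and write $\bar c,\bar y,q,v,u$ for the rescaled $c,y,Q_\Omega,V,U$. Then $\bar y=\bar c+u(s',o)$. By induction, every target and critic entry at $s$ lies between $0$ and the largest rescaled cost-to-go from $s$, which is at most $1$.

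Condition on the scripts. Let $v^b$ be the rescaled optimal value when only the actions $b(s,1),\dots,b(s,K)$ are allowed at each $s$. Put $q^b(s,o)=\E[\bar c+v^b(s')\mid s,b(s,o)]$. Then $v^b(s)=\min_oq^b(s,o)$, and the average of $v^b(s_0)$ over scripts is $J_K/B$.

\subsection{Termination and optimism}

\begin{lemma}[Total effect of learned termination]
\label{lem:term}
Fix $(s',o)$. Over all arrivals at $s'$ under option $o$ in the first $N$ episodes, the differences $u(s',o)-v(s')$ sum to at most $\Lambda=2+(2/\alpha)\ln N$.
\end{lemma}

\begin{proof}
For $\beta\equiv1$ they vanish. Otherwise the $j$th difference is $\omega_j=(1-\beta)(q-v)\le e^{-\vartheta}$. Since $\beta\ge\frac12$ and $B\gamma^{-h}\ge1$, update~\eqref{eq:term} raises $\vartheta$ by at least $\alpha\omega_j/2$. Hence $\omega_j\le\exp(-\frac\alpha2\sum_{i<j}\omega_i)$. The running sum overshoots $(2/\alpha)\ln N$ by at most $1$ when it first reaches that level. Each of the at most $N$ later terms is at most $1/N$.
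\end{proof}

\begin{lemma}[Approximate optimism]
\label{lem:optimism}
There is a random variable $\zeta\ge0$ with $\E\zeta\le\sqrt{\lambda L}+(8+2/\alpha)\lambda SL$ such that $v(s_0)\le v^b(s_0)+H\zeta$ throughout the first $N$ episodes.
\end{lemma}

\begin{proof}
For each pair, draw in advance the outcomes $(\bar c_i,s_i')$ of its successive plays of $b(s,o)$. Given the scripts, the numbers $\bar c_i+v^b(s_i')$ are independent, lie in $[0,1]$ and have mean $q^b(s,o)$. Let $\Xi$ be the maximum of $0$ and all the sums
\[
\sum_{i\le j}\lambda(1-\lambda)^{j-i}\bigl(\bar c_i+v^b(s_i')-q^b(s,o)\bigr),
\]
over pairs and $j\le N$. The squared weights sum to at most $\lambda$. By Hoeffding's lemma each sum is sub-Gaussian with variance proxy $\lambda/4$, so $\E\Xi\le\sqrt{\lambda\ln(SKN+1)/2}\le\sqrt{\lambda L}$.

Let $G_{\max}$ be the longest opening. Then
\[
\E G_{\max}\le\sum_{k\ge0}\min\{1,SK2^{-k}\}\le3+\log_2(SK)\le5L .
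\]
Also $\Lambda\le(3+2/\alpha)L$. So $\zeta=\Xi+\lambda G_{\max}+\lambda S\Lambda$ has the stated mean.

We show by backward induction on $h$ that $q(s,o)\le q^b(s,o)+(H-h)\zeta$ at all times, for all $s$ in layer $h$. The entry $q(s,o)$ is a weighted sum of the pair's past targets. Each weight is at most $\lambda$, and the weights sum to at most $1$. The opening contributes at most $\lambda G_{\max}$. By the induction hypothesis, each later target is at most
\[
\bar c_i+v^b(s_i')+(H-h-1)\zeta+\bigl(u(s_i',o)-v(s_i')\bigr),
\]
where all values at the terminal state are zero. After weighting, the first two terms contribute at most $q^b(s,o)+\Xi$. The last contributes at most $\lambda S\Lambda$, by Lemma~\ref{lem:term}. This completes the induction, and minimising over $o$ at $s_0$ gives the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curve}}

\paragraph{Upper bound on the cost.}
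In one episode, let $q_h=q(s_h,o_h)$ just before its update, and let $u_h=u(s_h,o_{h-1})$ be the value used in the previous target. Since $\bar y_h=\bar c_h+u_{h+1}$,
\[
\sum_h\bar c_h=q_0+\sum_{h\ge1}(q_h-u_h)+\sum_h(\bar y_h-q_h).
\]
The router gives $\E q_0\le\E v(s_0)+\epsup$. On arrival at $s_h$, the option is kept with probability $1-\beta$ and redrawn otherwise, so the conditional mean of $q_h$ is at most $u_h+\epsup$. Finally, $\lambda(\bar y_h-q_h)$ is the increment of one entry of $q$. There are $SK$ entries, all in $[0,1]$, so over all episodes the last sum totals at most $SK/\lambda$. With Lemma~\ref{lem:optimism},
\[
\frac1{NB}\sum_{k\le N}\E C_k\le\frac{J_K}B+H\,\E\zeta+H\epsup+\frac{SK}{\lambda N}.
\]

\paragraph{Lower bound on the cost.}
We have $\sum_h\bar c_h-v^b(s_0)=\sum_h(\bar c_h+v^b(s_{h+1})-v^b(s_h))$. A term has non-negative conditional mean if its pair is past the opening, and it is at least $-1$ otherwise. The openings have expected total length at most $2SK$. The average rescaled cost is therefore at least $J_K/B-2SK/N$, and~\eqref{eq:curve} follows.

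\paragraph{Bounds on $J_K$.}
Clearly $J_K\ge V^\star$. Fix an optimal action $a^\star(s)$ in each state, and call $s$ a \emph{miss} if no option drew it. Consider the restricted policy that plays $a^\star(s)$ unless $s$ is a miss, and $b(s,1)$ otherwise. Let $J\ge J_K$ be its cost, averaged over the draws.

The draws at the current state are independent of the trajectory that led there. So each step is a miss with conditional probability at most $\rho^K$, and an episode meets a miss with probability at most $\Phi$. Coupling with the optimal policy up to the first miss gives $J\le V^\star+B\Phi$.

For the last claim, telescoping $V^\star$ along the episode gives
\[
J-V^\star=\E\sum_h\gamma^h\bigl(Q^\star(s_h,a_h)-V^\star(s_h)\bigr)\le\mu\rho^K\,\E\sum_h\gamma^h\le\mu\rho^KJ,
\]
where the sums run over the steps taken and we used that each step costs at least $1$.\qed

\section{Lower bounds}
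\label{app:lower}

\subsection{The construction}
\label{app:construction}

Put $F=H^2$, $R=\max\{1,1/(\eta\lambda)\}$ and $\Gamma=\gamma^{-n}$. Layer $h$ has one state $s_h$. One of its actions, $\go$, costs $R\gamma^{-h}$ and leads to $s_{h+1}$, where $s_H$ is terminal. Every other action costs $FR\gamma^{-h}$ and ends the episode. The layers form three segments:
\begin{itemize}
\item the \emph{chain}, $0\le h<n$, with two actions, $\go$ and $\stp$;
\item the \emph{corridor}, $n\le h<2n$, with $\go$ only;
\item the \emph{lock}, $2n\le h<H$, with $A$ actions.
\end{itemize}
An episode \emph{fails} unless it plays $\go$ throughout. We have $V^\star=RH$ and $B\le R(F+H)$, and a failure costs at least $RF$. Since $(F-H)/(F+H)\ge1-2/H$,
\begin{equation}
\label{eq:fail}
\Rbar_N\ge\E[\text{number of failures}]/N-2/H.
\end{equation}

In this appendix we divide costs, targets and critics in layer $h$ by $R\gamma^{-h}$, and write $q$ and $u$ for the rescaled $Q_\Omega$ and $U$. Then $\go$ has target $1+u(s_{h+1},o)$, the other actions have target $F$, and all critic entries lie in $[0,2F]$. The actor step in layer $h$ becomes $\eta_h=\eta R\gamma^{-h}$. With $\bar\eta=\eta R\Gamma$,
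\[
1/\lambda\le\eta_h\le\bar\eta\ \text{ in the chain},\qquad \eta_h\ge\bar\eta\,\Gamma\ \text{ in the lock}.
\]

All sums over visits refer to the first $N$ episodes. Let $N_h$ be the number of visits to $s_h$. Define the \emph{optimism} of $s_h$ as $\max_o(F-q(s_h,o))_+$. Let $X_h$ be its sum over all visits to $s_h$, evaluated on arrival.

\subsection{One pair in the chain}

Fix a pair $(s_h,o)$ with $h<n$, and number its visits $i=1,2,\dots$. Before visit $i$, let $z_i$ be the logit of $\go$ minus that of $\stp$, and let $p_i=1/(1+e^{-z_i})$. The next lemma holds for every sequence of actions, however it is generated.

\begin{lemma}[Logit decomposition]
\label{lem:logit}
There are numbers $\phi_i,\chi_i\ge0$, determined before visit $i$, and a decomposition $z_{i+1}=z_i+\psi_i^+-\psi_i^-$ with $\psi_i^\pm\ge0$, such that:
\begin{enumerate}
\item[(i)] $\psi_i^+=2\eta_h(1-p_i)\phi_i$ on $\go$ and $\psi_i^+=2\eta_hp_i\chi_i$ on $\stp$, and
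\[
Y:=\sum_{i:\,\go}\phi_i+\sum_i\chi_i\le(F+1)/\lambda+2X_{h+1};
\]
\item[(ii)] $\psi_i^-\ge1-p_i$ when $\go$ follows $\stp$, and $\psi_i^-\ge p_i$ when $\stp$ follows $\go$;
\item[(iii)] for every $t\ge1$, $\ \sum_i\min\{\psi_i^-,1\}\,\mathbf 1\{z_i\ge-\ln t\}\le2\bar\eta Y+1+\ln t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $q_i$, $q_i^{\go}$, $q_i^{\stp}$ for the pair's three critic entries before visit $i$. On $\go$, let $x_i$ be the current optimism of $s_{h+1}$. The target then satisfies $y_i\ge F+1-x_i$, and the $x_i$ sum to at most $X_{h+1}$. Start from $\phi_1=F+1$ and $\chi_1=0$, and set
\[
(\phi_{i+1},\chi_{i+1})=
\begin{cases}
\bigl((1-\lambda)\phi_i+\lambda x_i,\ (1-\lambda)\chi_i+\lambda x_i\bigr)&\text{on }\go,\\
\bigl(\phi_i,\ (1-\lambda)\chi_i\bigr)&\text{on }\stp.
\end{cases}
\]
Summing these recursions gives the bound on $Y$. By induction, $q_i^{\go}+\phi_i\ge F+1$ and $q_i^{\stp}\le F$.

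Put $\Delta_i^{\go}=q_i^{\go}-q_i+\phi_i$ and $\Delta_i^{\stp}=q_i-q_i^{\stp}+\chi_i$. Both start non-negative. By~\eqref{eq:critic},
\begin{align*}
\text{on }\go:&\quad\Delta^{\go}_{i+1}=(1-\lambda)\Delta_i^{\go}+\lambda x_i,
&\Delta^{\stp}_{i+1}&=(1-\lambda)\Delta_i^{\stp}+\lambda(y_i+x_i-q_i^{\stp}),\\
\text{on }\stp:&\quad\Delta^{\stp}_{i+1}=(1-\lambda)\Delta_i^{\stp},
&\Delta^{\go}_{i+1}&=(1-\lambda)\Delta_i^{\go}+\lambda(q_i^{\go}+\phi_i-F).
\end{align*}
The final bracket in each line is at least $1$. So both quantities stay non-negative, and after each visit the one belonging to the action not played is at least $\lambda$.

By~\eqref{eq:actor}, $z_{i+1}-z_i$ equals $2\eta_h(1-p_i)(\phi_i-\Delta_i^{\go})$ on $\go$ and $2\eta_hp_i(\chi_i-\Delta_i^{\stp})$ on $\stp$. This gives the decomposition and (i). It also gives (ii), because $\eta_h\lambda\ge1$.

For (iii), consider $\max\{z_i,-1-\ln t\}$, which starts at $0$ and is never below $-1-\ln t$. Its increment is at most $\psi_i^+-\min\{\psi_i^-,1\}\mathbf 1\{z_i\ge-\ln t\}$. Sum over $i$ and use $\sum_i\psi_i^+\le2\bar\eta Y$.
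\end{proof}

\subsection{Proof of Theorem~\ref{thm:tower}}

Here $\Gamma\ge10AKH^2/\lambda$. Consider the \emph{hybrid agent}, which follows scripts in the lock and runs option-critic elsewhere. Let $\mathcal D$ be the event that some lock state has $b(s,o)\ne\go$ for all $o$. By concavity of $x\mapsto1-(1-\rho^K)^x$,
\begin{equation}
\label{eq:dead}
\Pr(\mathcal D)=1-(1-\rho^K)^{H-2n}\ge\Phi-2n/H.
\end{equation}
Condition on the actions $b(s,o)$ in the lock, and assume $\mathcal D$. Let $s_d$ be the first such state. The hybrid agent plays $\go$ there at most $G_d=\sum_oG(s_d,o)$ times. Openings are independent of the drawn actions, so $\E G_d\le2K$. The next two lemmas concern the hybrid agent under this conditioning.

\begin{lemma}[Optimism runs out]
\label{lem:budget}
For all $h\le d$, $\E X_h\le2(2K)^{H+1}F/\lambda$. Hence every chain pair has $\E Y\le\bar Y:=5(2K)^{H+1}F/\lambda$.
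\end{lemma}

\begin{proof}
Let $x=(F-q(s_h,o))_+$ for the option $o$ that acts at a visit to $s_h$. By convexity, the update with target $y$ leaves this quantity at most $(1-\lambda)x+\lambda(F-y)_+$. Summing over visits to $s_h$ gives
\begin{equation}
\label{eq:budget}
\sum x\le KF/\lambda+\sum(F-y)_+ .
\end{equation}
Only plays of $\go$ contribute to the last sum. It is at most $X_{h+1}$ if $h<d$, and at most $FG_d$ if $h=d$.

Since $\beta\ge\frac12$, the acting option minimises $q(s_h,\cdot)$ with conditional probability at least $1/(2K)$, for any $\epsup$. Hence $\E X_h\le2K\,\E\sum x$. Put $a=KF/\lambda$, $m_h=\E X_h$ for $h\le d$, and $m_{d+1}=F\,\E G_d\le2a$. Then $m_h\le2K(a+m_{h+1})$, so $m_h+2a\le2K(m_{h+1}+2a)$. Iterating gives $m_h\le4a(2K)^H$. The bound on $\E Y$ follows from Lemma~\ref{lem:logit}(i).
\end{proof}

Define
\[
P=KH^2\bar\eta\bar Y,\qquad z^\star=\ln(2P),\qquad z_{\max}=z^\star+4\bar\eta F+1,\qquad M=8Pe^{z_{\max}}.
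\]
None of these depends on $N$.

\begin{lemma}[The chain passes on few visits]
\label{lem:leak}
If $N\le\tow(n)$, then $N_n\le M^2$ with probability at least $1-2/H$.
\end{lemma}

\begin{proof}
\emph{The logits stay below $z_{\max}$.} Fix a chain pair. By Lemma~\ref{lem:logit}(i), the conditional mean of $\psi_i^+$ is
\[
2\eta_hp_i(1-p_i)(\phi_i+\chi_i)\le2\bar\eta e^{-z_i}(p_i\phi_i+\chi_i).
\]
Since $\E\sum_i(p_i\phi_i+\chi_i)=\E Y$, it follows that
\[
\E\sum_i\psi_i^+\mathbf 1\{z_i\ge z^\star\}\le2\bar\eta e^{-z^\star}\bar Y=\frac1{KH^2}.
\]
There are fewer than $KH$ chain pairs. By Markov's inequality, with probability at least $1-1/H$ this sum is at most $1$ for all of them. One update moves $z$ by at most $4\bar\eta F$, and $z_1=0<z^\star$. Counting from the last visit at which $z$ was below $z^\star$, we get $z_i\le z_{\max}$ for all $i$ on that event.

\emph{Each pair plays $\go$ logarithmically often.} For $t\ge1$, let $g(t)$ count the visits $i\le t$ at which $z_i\le z_{\max}$ and the pair plays $\go$. The first visit contributes at most $1$ to $\E g(t)$. Visits with $z_i<-\ln t$ have $p_i\le1/t$ and contribute at most $1$ in total.

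At every other counted visit, $p_i\le2e^{z_{\max}}p_i(1-p_i)$. Whichever action was played last, Lemma~\ref{lem:logit}(ii) shows that $\min\{\psi_i^-,1\}$ has conditional mean at least $p_i(1-p_i)$. Lemma~\ref{lem:logit}(iii) now gives
\[
\E g(t)\le2+2e^{z_{\max}}(2\bar\eta\bar Y+1+\ln t)\le8\bar\eta\bar Ye^{z_{\max}}(1+\ln t)=\frac{M(1+\ln t)}{KH^2}.
\]

\emph{Iteration.} Put $t_h=M^2\tow(n-h)$. By Markov's inequality and a union bound, with probability at least $1-1/H$ the counts $g(t_h)$ of the $K$ pairs at $s_h$ sum to at most $M(1+\ln t_h)$, for every $h<n$. Suppose both events hold. We have $N_0=N\le t_0$. If $N_h\le t_h$, then
\[
N_{h+1}\le M\bigl(1+2\ln M+\tow(n-h-1)\bigr)\le t_{h+1},
\]
because $2+2\ln M\le M$. Thus $N_n\le t_n=M^2$.
\end{proof}

\paragraph{From the hybrid agent to option-critic.}
Put $W=\bar\eta KH^2$. Since $H\ge3$ and $\bar\eta\ge\Gamma\ge180$, we have $W>1000$. Using $1/\lambda\le\bar\eta$ gives $P\le5W^2(2K)^{H+1}$. As $M=16eP^2e^{4\bar\eta F}$,
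\[
\ln M\le(7+4\ln W)+2(H+1)\ln(2K)+4W\le6W.
\]
Couple option-critic with the hybrid agent as in the proof of Theorem~\ref{thm:blind}. The runs agree until a lock pair leaves its script. By Lemma~\ref{lem:commit}, a committed lock pair has a logit gap of at least $\bar\eta\Gamma\lambda\ge10AW$. The probability of a departure during the first $HM^2$ steps taken in the lock is therefore at most
\[
HM^2Ae^{-10AW}\le HAe^{-4AW}\le1/H.
\]
On the event of Lemma~\ref{lem:leak}, the hybrid agent takes at most $HM^2$ steps in the lock. So, given $\mathcal D$, the two agents agree for all $N$ episodes with probability at least $1-3/H$. When they agree, at most $G_d$ episodes succeed. Removing the conditioning, the expected number of failures is at least $N(\Pr(\mathcal D)-3/H)-2K$. The theorem follows from~\eqref{eq:fail} and~\eqref{eq:dead}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
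We have $H\rho^K=\rho^{K-K^\star}$ and $\rho^A\le1/e$. In case (a), $\Phi\le H\rho^K\le\delta/2$, and we apply Theorem~\ref{thm:curve} with the tuning~\eqref{eq:tuning} for target $\delta/2$. In case (b), $H\rho^K\ge\ln(4/\delta)$, so $\Phi\ge1-\delta/4$. Apply Theorem~\ref{thm:tower} with $n=\lfloor\delta H/8\rfloor$. Each of $2n/H$, $5/H$ and $2K/N$ is at most $\delta/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explore}}

Use the MDP of Appendix~\ref{app:construction} with $H=2n+1$, so that the lock is a single state. Put
\[
Z=7\bar\eta H^3/\lambda,\qquad k=10HZ,\qquad A=\lceil Hk\rceil,
\]
and choose $\Gamma\ge1$ so that
\begin{equation}
\label{eq:gamma}
2^nA\exp\bigl(-\Gamma\lambda^2/(70H^2)\bigr)\le1/H.
\end{equation}
Since $A\le71\eta R\Gamma H^5/\lambda$, some $\Gamma=O\bigl(H^2\lambda^{-2}(H+\ln(\eta R/\lambda))\bigr)$ satisfies this. Then $A$ and the largest cost $RH^2\Gamma^2$ are polynomial, and neither depends on $\epslo$.

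We analyse a comparison run in which all $A$ lock actions have rescaled cost $F$. It agrees with the real run until $\go$ is first played in the lock.

\paragraph{Few exploratory actions are taken in the lock.}
There are none if $\epslo=0$, so let $\epslo>0$. With one option, the left side of~\eqref{eq:budget} is $X_h$. Hence $X_{2n}\le F/\lambda$ and $X_h\le F/\lambda+X_{h+1}$, which gives $Y\le3H^3/\lambda$ on every path. For $t=2^n$, the sum in Lemma~\ref{lem:logit}(iii) is then at most $Z$.

A chain state executes $\go$ with probability $\nu_i=(1-\epslo)p_i+\epslo/2$. If $p_i\le\frac12$ then $\nu_i\le\frac12$, and otherwise $1-p_i\le\frac12$. In both cases $\nu_i\le\frac12+\nu_ip_i$, so
\[
\E N_{h+1}\le\tfrac12\E N_h+\E\sum_{i:\,\go}p_i.
\]
We have $p_i\le p_{i+1}+\min\{\psi_i^-,1\}$. The values $p_i$ at visits with $z_i<-\ln t$ sum to at most $1$, because $N\le t$. Let $I$ be the set of visits $j$ that follow a $\go$ and have $z_j\ge-\ln t$. Allowing $1$ for the final visit, we obtain
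\[
\sum_{i:\,\go}p_i\le3+Z+\sum_{j\in I}p_j .
\]
At a visit $j\in I$, the action $\stp$ is executed with probability at least $\epslo/2$, and then $\min\{\psi_j^-,1\}\ge p_j$. So $\E\sum_{j\in I}p_j\le2Z/\epslo$. It follows that $\E N_{h+1}\le\frac12\E N_h+4Z/\epslo$, and hence $\E N_n\le1+8Z/\epslo$.

The expected number of exploratory actions in the lock is $\epslo\E N_n\le9Z$. With probability at least $1-1/H$, there are at most $9HZ\le k-2$ of them.

\paragraph{The policy finds no further actions.}
All targets in the lock equal $F$, and $Q_\Omega$ has been updated at least as often as any entry of $Q_U$. So every advantage there is non-negative. The logits sum to zero, and the untried actions share a common logit $\theta_0$ that never increases.

The policy is uniform until a second distinct action is played, and that play makes $\theta_0\le-\bar\eta\Gamma\lambda F/A$. From then on,
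\[
\sum_a(\theta_a-\theta_0)=-A\theta_0\ge\bar\eta\Gamma\lambda F .
\]
Only tried actions contribute to this sum. While at most $k$ actions have been tried, one of them leads all untried actions by at least $\bar\eta\Gamma\lambda F/k=\Gamma\lambda^2/(70H^2)$. By~\eqref{eq:gamma}, the probability that a non-exploratory draw selects an untried action during this period is at most $1/H$.

\paragraph{Conclusion.}
With probability at least $1-2/H$, the comparison run tries at most $k$ lock actions. Its law is invariant under permutations of those actions. So the probability that it tries at most $k$ of them, including $\go$, is at most $k/A\le1/H$. Every episode of the real run therefore fails with probability at least $1-3/H$, and~\eqref{eq:fail} gives $\Rbar_N\ge1-5/H$.\qed

\end{document}
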